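\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\proj}{proj}
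\DeclareMathOperator*{\avg}{avg}

\title[Exponential convergence of the $c$-rectified flow]{Exponential Convergence of the $c$-Rectified Flow without Projection Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 49Q22; Secondary 42B25, 68T07}

\begin{document}

\begin{abstract}
The $c$-rectified flow lowers the transport cost of a coupling by repeated regression on gradient fields. Wang, Xu, Liu and Zhou showed that it converges to optimal transport under uniform H\"older and integrability bounds on the potentials. They obtained an exponential rate for uniformly Lipschitz iterates and a strongly convex Brenier potential, assuming a projection stability inequality at every step. We remove that inequality for a class of sources that includes Gaussians, strongly log-concave log-smooth laws, and their bounded perturbations. In this setting convergence is always exponential, and it takes place exactly when the covariance of the interpolation does not degenerate. For a Gaussian source, degeneration is impossible unless the target has a Gaussian one-dimensional marginal. The main estimate bounds the excess transport cost by a constant times the regression loss. We also show that a local lower bound on the Hessians of the potentials suffices for qualitative convergence, with no other regularity or integrability, and that for near-minimizing potentials this condition is necessary. The local rate extends to strongly convex displacement costs.
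\end{abstract}

\maketitle

\section{Introduction}

Rectified flow \cite{LGL23}, like flow matching \cite{Lip23}, learns a transport between two laws $P$ and $Q$ by regressing the displacement of a coupling on its linear interpolation. Integrating the fitted field gives a new coupling, and the step can be repeated. For the quadratic cost, the $c$-rectified flow of Liu \cite{Liu22} restricts the regression to gradient fields. Each step lowers the transport cost by at least the minimal regression loss, so the losses tend to zero. Whether the cost tends to its optimal value, and how fast, depends on a converse question: must a coupling with small loss be nearly optimal? Without regularity the answer is no \cite{HCD25}.

Wang, Xu, Liu and Zhou \cite{WXLZ26} gave two positive results. Their Theorem~2.1 proves convergence to the optimal coupling when the fitted potentials are locally bounded in $C^{2+\alpha,1+\alpha}$, uniformly along the iteration, and their gradients have a uniformly integrable envelope. Their Theorem~3.18 proves exponential convergence when the iterates are uniformly Lipschitz $C^1$ maps $T_k$, the optimal map $T^*$ has a strongly convex potential, and there is $h>0$ with
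\begin{equation}\label{eq:ps}
\|\proj_{\mathcal S_0}(T_k-T^*)\|_{L^2(P)}^2\ge h\,\|T_k-T^*\|_{L^2(P)}^2\qquad\text{for all }k\ge1 .
\end{equation}
Here $\mathcal S_0$ is the orthogonal complement of the gradient fields in $L^2(P;\R^d)$. Condition \eqref{eq:ps} is called projection stability. It postulates that an iterate close to a gradient is close to the unknown map $T^*$, which is the substance of the converse question. It is verified in \cite{WXLZ26} for linear maps between Gaussians with a spectral gap, and along a fixed family of perturbations of $T^*$, in a range that depends on the family. Neither case covers a general nonlinear sequence of iterates.

This paper proves exponential convergence without \eqref{eq:ps}, and weakens the hypotheses of the qualitative theorem to a one-sided bound.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A one-sided Hessian bound characterizes convergence.}
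The iteration converges if the potentials are locally uniformly semiconvex in space, away from the final time. No upper Hessian bound, time regularity or uniform integrability is needed. Conversely, every convergent sequence has near-minimizing potentials of this kind (Theorem~\ref{thm:semi}). This contains \cite[Theorem~2.1]{WXLZ26}.

\item \textbf{Lipschitz iterates can only fail through a half-turn.}
If the iterates are locally uniformly Lipschitz, each limit is either optimal or a coupling whose interpolation collapses onto a hyperplane (Theorem~\ref{thm:dich}).

\item \textbf{The loss controls the excess cost, and the rate is exponential.}
Suppose that the source satisfies Assumption~\ref{ass:source}, the iterates are uniformly Lipschitz, and the Brenier potential is strongly convex. Away from such a collapse, the excess cost is at most a constant times the loss (Theorem~\ref{thm:loss}). As a result, convergence, exponential convergence and non-degeneracy of the interpolation covariance are equivalent (Theorem~\ref{thm:main}). If the velocities are uniformly Lipschitz, the rate follows with no hypothesis on $Q$ or $T^*$ (Corollary~\ref{cor:vel}).

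\item \textbf{The local rate holds for general costs.}
For smooth strongly convex displacement costs with a regular dual potential, uniformly Lipschitz iterates that converge do so exponentially fast (Theorem~\ref{thm:cost}).
\end{itemize}

As in \cite{WXLZ26}, the regularity of the iterates is a hypothesis and is not derived from the initial coupling. Assumption~\ref{ass:source} does not appear in \cite[Theorem~3.18]{WXLZ26}, but it covers both classes of marginals used in the statistical part of that paper. Our contraction constants come from compactness arguments. They are not explicit and may depend on the dimension.

\subsection{Related Works}

The descent property of the $c$-rectified flow, and the resulting $O(1/K)$ bound for the smallest of the first $K$ losses, are due to Liu \cite{Liu22}. Hertrich, Chambolle and Delon \cite{HCD25} constructed non-optimal couplings with zero loss, among them a discontinuous map from a Gaussian source and the reflection $x\mapsto-x$. Chambolle and Hertrich \cite{CH26} defined a weak rectification step that always exists. They alternate it with minibatch optimal transport, which makes the limit points monotone, and identify these limits with optimal transport under support conditions. We study the unmodified iteration, where monotonicity of the limit has to be proved. The closest work is \cite{WXLZ26}, and the chain rule identity behind our Lemma~\ref{lem:defect} is taken from its Lemma~F.2.

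A continuous-time relative of the iteration is the flow of Angenent, Haker and Tannenbaum \cite{AHT03}. Nguyen and Nguyen \cite{NN20} proved its exponential convergence for small smooth perturbations of the gradient of a uniformly convex function. Our maps need not be close to $T^*$ in any norm involving derivatives.

The link between injectivity of a gradient and convexity goes back at least to Ball \cite{Bal80}. For straight-line potential flows it was studied by Liu and Pego \cite{LP25} and by Bianchini and Talamini \cite{BT26}, who treat piecewise affine potentials and volume-preserving flows. Proposition~\ref{prop:rigid} is a statement of this type for compressible flows on all of $\R^d$. We turn it into an $L^2$ inequality by a blow-up argument and a maximal function truncation. Such truncations are familiar from geometric rigidity \cite{FJM02}. We also use a weighted form of the pointwise Sobolev inequality of Haj{\l}asz \cite{Haj96}. Versions of it for Gaussian and log-concave weights are due to Ambrosio, Bru\'e and Trevisan \cite{ABT18}.

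\subsection{Organization}
Section~\ref{sec:back} fixes the setting and states the qualitative results. Section~\ref{sec:comp} gives two examples and then the contraction theorems. Section~\ref{sec:cost} treats general costs. The proofs for these three sections are in Appendices~\ref{app:qual}, \ref{app:comp} and~\ref{app:cost}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $B(x,r)$ for an open ball, and $B_r=B(0,r)$. The Lebesgue average of $u$ over a ball $B$ is $\avg_Bu$. The norm of $L^2(P)$ is $\|\cdot\|_P$, and $X$ always has law $P$. For a map $T$, we denote its Jacobian by $JT$ and put $T_t=(1-t)\id+tT$ and $V=T-\id$. For a sequence $T_n$ these become $T_{n,t}$ and $V_n$. The convex conjugate of $\varphi$ is $\varphi^*$.

\section{Background}\label{sec:back}

\subsection{Optimal Transport}
Throughout, $P$ and $Q$ are laws on $\R^d$ with finite second moments, and $P$ is absolutely continuous with support $\R^d$. The cost is quadratic until Section~\ref{sec:cost}. By Brenier's theorem \cite{Bre91,Vil09} the unique optimal coupling is $\pi^*=(\id,T^*)_\#P$, where $T^*=\nabla\varphi_0$ and $\varphi_0:\R^d\to\R$ is convex. It is the only coupling with cyclically monotone support.

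Let $\pi$ belong to the set $\Pi(P,Q)$ of couplings, let $(X_0,X_1)\sim\pi$, and let $X_t=(1-t)X_0+tX_1$. The excess cost and the smallest variance along the interpolation are
\[
\cE(\pi)=\E|X_1-X_0|^2-W_2^2(P,Q),\qquad
\gamma(\pi)=\min_{0\le t\le1}\lambda_{\min}\bigl(\Cov(X_t)\bigr).
\]
The set $\Pi(P,Q)$ is weakly compact, and integrals of continuous functions of quadratic growth are weakly continuous on it. In particular $\cE$ and $\gamma$ are continuous.

\subsection{\textit{c}-Rectified Flow}
A \emph{potential} is a Borel function $(t,x)\mapsto f_t(x)$ on $[0,1]\times\R^d$ with each $f_t$ in $C^1$. Its loss and the minimal loss are
\[
\cJ_\pi(f)=\int_0^1\E|X_1-X_0-\nabla f_t(X_t)|^2\diff t,\qquad \cR(\pi)=\inf_f\cJ_\pi(f).
\]
When $\pi=(\id,T)_\#P$ we write $T$ in place of $\pi$.

A coupling is $c$-rectifiable if the loss has a minimizer $f$ and the equation $\dot Z_t=\nabla f_t(Z_t)$, $Z_0=X_0$, is well posed, in the sense of \cite{Liu22}. One step of the flow replaces $\pi$ by the law of $(Z_0,Z_1)$. We let $\pi_0,\pi_1,\dots$ be a sequence of $c$-rectifiable couplings produced in this way, with minimizers $f^k$, and put $\cE_k=\cE(\pi_k)$. By \cite[Theorems~5.2 and~5.3]{Liu22} and Jensen's inequality, $Z_t$ has the law of $X_t$ for each $t$, and
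\begin{equation}\label{eq:descent}
\cR(\pi_k)\le\cJ_{\pi_k}(f^k)\le\cE_k-\cE_{k+1}.
\end{equation}
Thus $\cE_k$ is nonincreasing and the losses tend to zero. By compactness and uniqueness of $\pi^*$,
\begin{equation}\label{eq:equiv}
\pi_k\to\pi^*\text{ weakly}\iff\cE_k\to0\iff\pi^*\text{ is a limit point of }(\pi_k).
\end{equation}

\subsection{Convergence of \textit{c}-Rectified Flow}\label{sec:qual}
The first criterion is a condition on the potentials.

\begin{theorem}[One-sided criterion]\label{thm:semi}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\pi_k\to\pi^*$ weakly and $\cE_k\to0$.
\item Along some subsequence there are potentials $\hat f^k$ with $\cJ_{\pi_k}(\hat f^k)\to0$ and the following property. For all $R<\infty$ and $\tau<1$ there is $\ell<\infty$, independent of $k$, such that $\hat f^k_t+\frac\ell2|\cdot|^2$ is convex on $B_R$ for all $t\le\tau$.
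\end{enumerate}
In particular, (i) holds if the minimizers $f^k$ have this semiconvexity property along a subsequence.
\end{theorem}

The first hypothesis of \cite[Theorem~2.1]{WXLZ26} already implies (ii), so the second can be dropped. The hypotheses there force $T^*$ to be $C^1$. Theorem~\ref{thm:semi} also applies when $T^*$ is discontinuous, for example when $Q$ is discrete.

The second criterion involves only the couplings. It has one exceptional case.

\begin{definition}
A coupling is a \emph{half-turn} if $\ip{X_1+\beta X_0}{e}$ is almost surely constant for some unit vector $e$ and some $\beta>0$. Equivalently, $X_t$ lies in a hyperplane for some $t\in(0,1)$.
\end{definition}

\begin{theorem}[Limits of Lipschitz iterates]\label{thm:dich}
Let the density of $P$ be bounded below by a positive constant on each ball. Suppose that, along a subsequence, $\pi_k$ is induced by maps $T_k$ whose Lipschitz constants are bounded on each ball. Then every limit point of this subsequence is either $\pi^*$ or a half-turn.
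\end{theorem}

Both theorems are proved in Appendix~\ref{app:qual}. Some regularity is needed in Theorem~\ref{thm:dich}: the discontinuous non-optimal fixed point with Gaussian source in \cite[Section~4.1]{HCD25} is not a half-turn.

\section{Computational Guarantee of \textit{c}-Rectified Flow}\label{sec:comp}

By \eqref{eq:descent}, an inequality $\cR\ge h\,\cE$ makes one step contract the excess cost by the factor $1-h$. We begin with two examples that delimit such an inequality.

\subsection{Folds and Half-turns: Gaussian Case Study}
In both examples $P=Q=\mathcal N(0,I_d)$, so $T^*=\id$.

\begin{example}[Projection stability fails near $T^*$]\label{ex:fold}
Let $z:[0,1]\to[0,1]$ be the identity outside $[\frac12,\frac12+\delta]$, and let it cover this interval three times, with slopes $3,-3,3$. With $\mathsf F$ the normal distribution function, put
\[
T(x)=\bigl(\mathsf F^{-1}(z(\mathsf F(x_1))),x_2,\dots,x_d\bigr).
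\]
For small $\delta$ this map is $4$-Lipschitz and preserves $P$, and $0<\cE(T)\to0$ as $\delta\to0$. It is a gradient, so $\proj_{\mathcal S_0}(T-T^*)=0$.
\end{example}

Hence \eqref{eq:ps} fails among Lipschitz maps in every neighborhood of $T^*$. The loss of this map is nevertheless positive, because its straight paths cross. Our proof uses both the crossings and the non-gradient part.

\begin{example}[The loss degenerates at a half-turn]\label{ex:rot}
On $\R^2=\mathbb C$ let $T(x)=e^{i\theta}x$ with $0<\theta<\pi$, and put $a_t=1-t+te^{i\theta}$. The velocity at time $t$ is multiplication by $\dot a_t/a_t$. The real part of this number gives a gradient. The imaginary part, $\sin\theta/|a_t|^2$, gives a field orthogonal to gradients. Therefore
\[
\cR(T)=\int_0^1\frac{2\sin^2\theta}{|a_t|^2}\diff t=2\theta\sin\theta,\qquad
\cE(T)=4(1-\cos\theta),\qquad\gamma(T)=\cos^2\frac\theta2 .
\]
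As $\theta\uparrow\pi$, both $\cR/\cE$ and $\gamma$ tend to zero.
\end{example}

\subsection{Assumptions and Main Results}

\begin{assumption}[Source]\label{ass:source}
The density $p$ of $P$ satisfies $A^{-1}e^{-W}\le p\le Ae^{-W}$ for some $A\ge1$ and $W\in C^2(\R^d)$, where $\|\nabla^2W\|_{\rm op}\le\Lambda$ and $|\nabla W(x)|\to\infty$ as $|x|\to\infty$.
\end{assumption}

This holds for the classes $\mathcal C_\lambda^\Lambda$ (strongly log-concave and log-smooth) and $\mathcal F_{\alpha,d}$ (bounded ratio to the Gaussian) of \cite{WXLZ26}. It also holds for every Gaussian convolution of a compactly supported law. The next two conditions are Assumptions~3.13 and~3.14 of \cite{WXLZ26}, without their smoothness requirements.

\begin{assumption}[Lipschitz map]\label{ass:lip}
The map $T$ is $L$-Lipschitz, where $L\ge1$, and $T_\#P=Q$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:convex}
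The function $\varphi_0-\frac\lambda2|\cdot|^2$ is convex, where $\lambda>0$.
\end{assumption}

\begin{theorem}[The loss controls the excess cost]\label{thm:loss}
Let Assumptions~\ref{ass:source}--\ref{ass:convex} hold.
\begin{enumerate}[label=(\alph*)]
\item There are $\varepsilon_0,h_0\in(0,1)$, depending only on $(P,L,\lambda)$, such that
\[
\cE(T)\le\varepsilon_0\quad\Longrightarrow\quad\cR(T)\ge h_0\,\cE(T).
\]
\item For each $\gamma_0>0$ there is $h\in(0,1)$, depending only on $(P,L,\lambda,\gamma_0)$, such that
\[
\gamma(T)\ge\gamma_0\quad\Longrightarrow\quad\cR(T)\ge h\,\cE(T).
\]
\end{enumerate}
In all cases $\|T-T^*\|_P^2\le L^2\cE(T)/\lambda$.
\end{theorem}

The theorem does not require $T$ to be injective or $c$-rectifiable. Since $\cJ_T(f)\ge\cR(T)$, it also bounds the distance from $T$ to $T^*$ by the loss of any fitted potential. Example~\ref{ex:rot} shows that $h$ must depend on $\gamma_0$.

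The proof, in Appendix~\ref{app:comp}, runs as follows. Write $T=T^*\circ\sigma$ with $\sigma$ preserving $P$. For any integrable function $\psi$,
\[
\E\bigl[\psi(\sigma(X))-\psi(X)-\ip{T(X)}{\sigma(X)-X}\bigr]=-\tfrac12\cE(T).
\]
A potential with small loss provides a $\psi$ with $\nabla\psi$ close to $T$. If $\psi$ were convex with gradient $T$, the integrand would be nonnegative. We magnify $T$ around $x$ at the scale $|\sigma(x)-x|$ and show that the integrand is almost nonnegative, except on a set controlled by maximal functions.

\subsection{Iterating the One-step Contraction}

\begin{theorem}[Exponential convergence]\label{thm:main}
Let Assumptions~\ref{ass:source} and~\ref{ass:convex} hold, and let $\pi_k$ be induced by an $L$-Lipschitz map $T_k$ for each $k\ge1$. With $h_0$ and $h$ as in Theorem~\ref{thm:loss}, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\pi_k\to\pi^*$ weakly;
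\item $\limsup_k\gamma(\pi_k)>0$;
\item $\cE_k=O(e^{-h_0k})$.
\end{enumerate}
If $\gamma(\pi_k)\ge\gamma_0>0$ for all $k\ge1$, then
\begin{equation}\label{eq:rate}
\frac{\lambda}{L^2}\|T_k-T^*\|_P^2\le\cE_k\le e^{-h(k-1)}\cE_0\qquad(k\ge1).
\end{equation}
If $\Pi(P,Q)$ contains no half-turn, such a $\gamma_0$ exists and depends only on $P$ and $Q$. This is the case when $P$ is Gaussian and no one-dimensional projection of $Q$ is Gaussian.
\end{theorem}

A Lipschitz bound on the velocities implies all the hypotheses except the one on the source.

\begin{corollary}[Lipschitz velocities]\label{cor:vel}
Let Assumption~\ref{ass:source} hold, and suppose that $\int_0^1\Lip(\nabla f^k_t)\diff t\le\log L$ for all $k\ge0$. Then \eqref{eq:rate} holds with $\lambda=1/L$ and a constant $h>0$ depending only on $P$ and $L$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:comp}.

\begin{remark}[The rate cannot be faster than exponential]
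For planar Gaussians with noncommuting covariances, \cite[Appendix~E]{WXLZ26} describes the iterates by nonzero angles with
\[
\theta_{k+1}=\theta_k-\rho\sin\theta_k\int_0^\infty\frac{\diff u}{u^2+2\rho u\cos\theta_k+1},\qquad0<\rho<1 .
\]
The excess cost is proportional to $1-\cos\theta_k$. Since $\rho/(u^2+2\rho u+1)<(u+1)^{-2}$, the ratio $\theta_{k+1}/\theta_k$ has a positive limit as $\theta_k\to0$.
\end{remark}

\section{General Cost}\label{sec:cost}

Now let the cost be $c(y-x)$, and let $\cE_c(\pi)$ be the excess of $\E c(X_1-X_0)$ over its minimum. The minimal loss becomes
\[
\cR_c(\pi)=\inf_f\int_0^1\E\,m_c\bigl(X_1-X_0,\nabla f_t(X_t)\bigr)\diff t,\qquad m_c(v,\xi)=c(v)+c^*(\xi)-\ip v\xi .
\]
The $c$-rectified flow follows the velocity $\nabla c^*\circ\nabla f_t$, and one step lowers $\cE_c$ by at least $\cR_c$ \cite[Theorem~5.3]{Liu22}.

\begin{assumption}\label{ass:cost}
The cost is $C^2$, its Hessian is uniformly continuous, and $\mu_cI\preceq\nabla^2c\preceq L_cI$ with $\mu_c>0$. There is an optimal Kantorovich pair $(\varphi,\chi)$ for $(P,Q)$ with $\chi\in C^2(\R^d)$ and $\|\nabla^2\chi\|_{\rm op}\le L_\chi$.
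\end{assumption}

\begin{theorem}[Local contraction for general costs]\label{thm:cost}
Let Assumptions~\ref{ass:source}, \ref{ass:lip} and~\ref{ass:cost} hold. There are $\varepsilon_0,h_0\in(0,1)$, depending only on $(P,L,c,L_\chi)$, such that $\cE_c(T)\le\varepsilon_0$ implies $\cR_c(T)\ge h_0\,\cE_c(T)$. Hence, if the $c$-rectified iterates are induced by $L$-Lipschitz maps and $\cE_c(\pi_k)\to0$, then $\cE_c(\pi_k)=O(e^{-h_0k})$.
\end{theorem}

The general-cost projection condition \cite[Assumption~5.4]{WXLZ26} is therefore not needed for the asymptotic rate in this setting. The proof is in Appendix~\ref{app:cost}.

\appendix

\section{Proof of Section~\ref{sec:qual}}\label{app:qual}

\subsection{The One-sided Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
\emph{(ii) implies (i).} Pass to a subsequence along which $\pi_k\to\pi$ and
\[
\E_{\pi_k}|X_1-X_0-\nabla\hat f^k_t(X_t)|^2\to0\qquad\text{for almost every }t.
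\]
Let $\Gamma$ be the support of the law of $(X_0,X_1-X_0)$ under $\pi$. Fix such a time $t$ and $(x,v)\in\Gamma$. Each neighborhood of $(x,v)$ has probability bounded below under $\pi_k$ for large $k$. By Markov's inequality there are $z^k\to x+tv$ with $\nabla\hat f_t^k(z^k)\to v$.

Fix $R,\tau$ and a corresponding $\ell\ge1$. Gradients of convex functions are cyclically monotone. Hence, for any finite cycle of points $(x_i,v_i)\in\Gamma$ with $z_i=x_i+tv_i\in B_R$,
\begin{equation}\label{eq:cyc}
\sum_i\ip{v_i+\ell z_i}{z_{i+1}-z_i}\le0 .
\end{equation}
This holds for almost every $t<\tau$, and by continuity for all $t\in[0,\tau)$.

Take $t=0$. Rockafellar's theorem gives a convex function $u$ with $v+\ell x\in\partial u(x)$ whenever $(x,v)\in\Gamma$ and $x\in B_R$. These points $x$ are dense in $B_R$, so $u$ is finite there. Put $\psi=u-\frac{\ell-1}2|\cdot|^2$. If $u$ is differentiable at $x\in B_R$, subgradients at nearby points converge to $\nabla u(x)$. Since $\Gamma$ is closed, $(x,\nabla\psi(x)-x)\in\Gamma$.

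By Alexandrov's theorem, $\nabla\psi$ has a first-order expansion at almost every $x\in B_R$. Suppose that at such a point $\nabla^2\psi(x)e=-\beta e$ with $|e|=1$ and $\beta>0$. Choose points of differentiability $x'=x+se+o(s)$ as $s\to0$. The corresponding velocities satisfy $v'-v=-(1+\beta)se+o(s)$. Apply \eqref{eq:cyc} to these two points, with the constant $\ell'$ that belongs to the radius $|x|+|v|+1$ and to some $\tau'\in(\frac1{1+\beta},1)$. Dividing by $s^2$ and letting $s\to0$ gives
\[
(1+\beta)\theta\le\ell'\theta^2,\qquad\theta=1-t(1+\beta),\quad0\le t<\tau'.
\]
This is false for small $\theta>0$. So $\nabla^2\psi\succeq0$ almost everywhere.

The singular part of the distributional Hessian of $\psi$ is that of $u$, and is nonnegative. Thus $\psi$ is convex on $B_R$, and $x+v\in\partial\psi(x)$ for $(x,v)\in\Gamma$ with $x\in B_R$. As $R$ is arbitrary, $\pi$ has cyclically monotone support. Hence $\pi=\pi^*$, and \eqref{eq:equiv} gives (i).

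\emph{(i) implies (ii).} Let $\varphi_t=\frac{1-t}2|\cdot|^2+t\varphi_0$ for $0<t<1$, and put $g_t=t^{-1}(\frac12|\cdot|^2-\varphi_t^*)$. Since $\varphi_t$ is $(1-t)$-strongly convex, $g_t$ is $C^{1,1}$ with
\[
-(1-t)^{-1}I\preceq\nabla^2g_t\preceq t^{-1}I .
\]
Under $\pi^*$ we have $\nabla\varphi_t^*(X_t)=X_0$, so $\nabla g_t(X_t)=X_1-X_0$. Let $g^\delta_t=g_t$ for $t\in[\delta,1-\delta]$ and $g_t^\delta=0$ otherwise. The loss $\cJ_\pi(g^\delta)$ is the $\pi$-integral of a continuous function of quadratic growth. Hence $\cJ_{\pi_k}(g^\delta)\to2\delta W_2^2(P,Q)$. The potentials $\hat f^k=g^{\delta_k}$, with $\delta_k\to0$ slowly enough, satisfy (ii) with $\ell=(1-\tau)^{-1}$.

The last assertion of the theorem follows from \eqref{eq:descent}.
\end{proof}

\subsection{Rigidity of Maps with Vanishing Loss}

\begin{definition}
Let $T:\R^d\to\R^d$ be locally Lipschitz. A measurable function $w\ge0$ is a \emph{defect} of $T$, with \emph{primitive} $\psi$, if $\psi$ is locally Lipschitz and there is a Borel field $(t,y)\mapsto g_t(y)$ such that
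\begin{equation}\label{eq:defect}
|T-\nabla\psi|+\int_0^1|V-g_t\circ T_t|\diff t\le w\qquad\text{almost everywhere}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:defect}
Let $T$ be locally Lipschitz and let $f$ be a potential with finite loss. Then $T$ has a defect $w$ such that $\|w\mathbf 1_U\|_P^2\le4L^2\cJ_T(f)$ whenever $L\ge1$ and $T$ is $L$-Lipschitz on the open set $U$.
\end{lemma}

\begin{proof}
Put $w_t=V-\nabla f_t\circ T_t$ and choose $s$ with $\|w_s\|_P^2\le\cJ_T(f)$. Let
\[
\psi=\tfrac12|\cdot|^2+f_s\circ T_s-\tfrac s2|V|^2 .
\]
Since $JT_s=I+sJV$, we have almost everywhere
\[
\nabla\psi=\id+JT_s^\top(V-w_s)-sJV^\top V=T-JT_s^\top w_s .
\]
Take $g_t=\nabla f_t$ and $w=\|JT_s\|_{\rm op}|w_s|+\int_0^1|w_t|\diff t$.
\end{proof}

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $T_n\to T$ locally uniformly on $\R^d$, with Lipschitz constants bounded on each ball. Suppose that the $T_n$ have defects $w_n\to0$ in $L^1_{\rm loc}$. Then $T=\nabla\psi$ for some $\psi\in C^1$. Either $\psi$ is convex, or there are $\beta>0$ and a unit vector $e$ such that
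\begin{equation}\label{eq:half}
\ip{T(x)+\beta x}{e}\text{ is constant},\qquad T(x+se)=T(x)-\beta se\quad(x\in\R^d,\ s\in\R).
\end{equation}
\end{proposition}

\begin{proof}
The locally Lipschitz field $T$ is an $L^1_{\rm loc}$ limit of gradients, so $T=\nabla\psi$. For $\beta>0$ put
\[
\psi_\beta=\psi+\tfrac\beta2|\cdot|^2,\qquad F_\beta=\nabla\psi_\beta=(1+\beta)\,T_{1/(1+\beta)} .
\]
Call $x$ \emph{$\beta$-regular} if $F_\beta$ is differentiable at $x$ with invertible Jacobian.

\medskip\noindent\textbf{Step 1: $F_\beta$ is injective on the set of $\beta$-regular points.}
Put $t_0=1/(1+\beta)$, and suppose that $x\ne x'$ are $\beta$-regular with $T_{t_0}(x)=T_{t_0}(x')=y_0$. Then $V(x)\ne V(x')$. Choose $a>0$ and small closed balls $B,B'$ centered at $x,x'$ such that $|V(z)-V(z')|\ge3a$ on $B\times B'$. If $B$ is small enough, then
\[
\ip{JT_{t_0}(x)^{-1}(T_{t_0}(z)-y_0)}{z-x}>0\qquad\text{for }z\in\partial B,
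\]
and likewise for $B'$. These inequalities persist when $T_{t_0}(z)-y_0$ is replaced by $T_{n,t}(z)-y$, for $n$ large, $t$ in an interval $I\subset(0,1)$ around $t_0$, and $y$ in a ball $N$ around $y_0$. By Brouwer's theorem each such $y$ has preimages $z\in B$ and $z'\in B'$ under $T_{n,t}$.

For large $n$ we have $|V_n(z)-V_n(z')|\ge2a$. So one of these two velocities is at distance at least $a$ from $g_{n,t}(y)$, where $g_{n,t}$ is the field in \eqref{eq:defect}. Thus the image under $T_{n,t}$ of
\[
\{z\in B\cup B':|V_n(z)-g_{n,t}(T_{n,t}(z))|\ge a\}
\]
contains $N$. This set has measure at least $L^{-d}|N|$, where $L\ge1$ is a common Lipschitz constant on a ball containing $B\cup B'$. Hence $\int_{B\cup B'}w_n\ge aL^{-d}|I||N|$ for large $n$, a contradiction.

\medskip\noindent\textbf{Step 2: wells.}
Call $(\beta,y,R)$ a \emph{well} if the minimum of $\psi_\beta-\ip y\cdot$ over $\overline{B_R}$ is not attained on $\partial B_R$. This condition is open in $(\beta,y)$. We claim that, for a well, every $x\in\R^d$ with $F_\beta(x)=y$ lies in $\overline{B_R}$ and attains that minimum.

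At a point where $T$ is differentiable, at most $d$ values of $\beta'$ make $JF_{\beta'}$ singular. By the theorems of Rademacher and Fubini, for almost every $\beta'$ the points that are not $\beta'$-regular form a null set $Z$. Then $F_{\beta'}(Z)$ is null, and so is its preimage under $F_{\beta'}$, by the area formula. For $x'$ outside this preimage, the fiber of $F_{\beta'}$ through $x'$ consists of regular points. By Step~1 it is $\{x'\}$.

Take such pairs $(\beta',x')\to(\beta,x)$. Eventually $(\beta',F_{\beta'}(x'),R)$ is a well. Its minimizer is a critical point, so it equals $x'$. The claim follows in the limit.

\medskip\noindent\textbf{Step 3: a criterion for convexity.}
Suppose that for some $y$ and $R$ the function $u=\psi_\beta-\ip y\cdot$ satisfies
\begin{equation}\label{eq:well}
\min_{\partial B_R}u>u(0).
\end{equation}
We show that $\psi_\beta$ is convex. Note that $(\beta',y,R)$ is a well for all $\beta'\ge\beta$. Let $m(r)=\min_{\partial B_r}u$ for $r>R$, and let $x$ attain this minimum. Then $\nabla u(x)=\kappa x$ for some $\kappa\in\R$. If $\kappa<0$, then $F_{\beta-\kappa}(x)=y$ with $|x|>R$, contrary to Step~2. So $\kappa\ge0$.

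The function $m$ is locally Lipschitz, and $s\mapsto u(sx/r)-m(s)$ has a minimum at $s=r$. Hence $m'(r)=\kappa r\ge0$ wherever $m$ is differentiable, and $u$ is bounded below on $\R^d$. For $\beta'>\beta$ it follows that $\psi_{\beta'}$ grows superlinearly. So for every $x$, the triple $(\beta',F_{\beta'}(x),R')$ is a well for all large $R'$. By Step~2, $\psi_{\beta'}$ lies above its tangent plane at $x$. Thus $\psi_{\beta'}$ is convex, and we let $\beta'\downarrow\beta$.

\medskip\noindent\textbf{Step 4: conclusion.}
For large $\beta$, \eqref{eq:well} holds with $y=0$ and $R=1$. Hence $\beta_0=\inf\{\beta>0:\psi_\beta\text{ is convex}\}$ is finite. If $\beta_0=0$, then $\psi$ is convex. Otherwise $\psi_{\beta_0}$ is convex, and we claim that the range of $F_{\beta_0}$ lies in a hyperplane.

If not, $\psi_{\beta_0}$ lies above $d+1$ affine functions with affinely independent slopes. For $y$ the barycenter of these slopes, $\psi_{\beta_0}-\ip y\cdot$ tends to infinity. So \eqref{eq:well} holds at $\beta_0$ for some $R$, and then also at some $\beta\in(0,\beta_0)$. By Step~3 this contradicts the definition of $\beta_0$.

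Thus $\partial_e\psi_{\beta_0}$ is a constant $a$ for some unit vector $e$. Then $\psi_{\beta_0}(x+se)=\psi_{\beta_0}(x)+as$, so $F_{\beta_0}(x+se)=F_{\beta_0}(x)$. These are the two assertions of \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Let $\pi_k\to\pi$ along a further subsequence. The norm $\|T_k\|_P$ does not depend on $k$, so the Lipschitz bound on $B_1$ keeps $T_k(0)$ bounded. By the Arzel\`a--Ascoli theorem we may assume that $T_k\to T$ locally uniformly, and then $\pi=(\id,T)_\#P$. By \eqref{eq:descent}, Lemma~\ref{lem:defect} and the lower bound on the density, the $T_k$ have defects tending to zero in $L^1_{\rm loc}$. In the first case of Proposition~\ref{prop:rigid} we get $\pi=\pi^*$. In the second, $\pi$ is a half-turn.
\end{proof}

\section{Proof of Section~\ref{sec:comp}}\label{app:comp}

Assumption~\ref{ass:source} is in force, with $A$, $W$ and $\Lambda$ fixed. Constants $C,C_0,C_1$ depend only on $(P,L,\lambda)$ unless stated otherwise.

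\subsection{Technical Preparation}
A probability density proportional to $e^{-W}$, with $W\in C^2$ bounded below, satisfies a Poincar\'e inequality if $\frac12|\nabla W|^2-\Delta W\ge1$ outside a ball \cite[Corollary~1.6]{BBCG08}. Our $W$ meets these conditions. It is bounded below because the Hessian bound gives $e^{-W(x)}\le C\int_{B(x,1)}e^{-W}$. The inequality survives bounded perturbations of the density. By truncation, every locally Lipschitz $\zeta$ with $\|\nabla\zeta\|_P<\infty$ belongs to $L^2(P)$ and satisfies
\begin{equation}\label{eq:poincare}
\|\zeta-\E\zeta(X)\|_P\le C\|\nabla\zeta\|_P .
\end{equation}

For a scalar or vector function $u$, define
\[
\cM u(x)=\sup_{r>0}\ \avg_{y\in B(x,r)}|u(y)|\,e^{(W(x)-W(y))/2}.
\]
The Hardy--Littlewood maximal theorem in $L^2(\R^d)$, applied to $|u|e^{-W/2}$, gives
\begin{equation}\label{eq:max}
\|\cM u\|_P\le C_0\|u\|_P .
\end{equation}
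Finally, let $\zeta$ be locally Lipschitz and let $B\subset B(x,\rho)$ be a ball. Integration along segments gives
\begin{equation}\label{eq:avg}
\Bigl|\zeta(x)-\avg_B\zeta\Bigr|\le\rho\int_0^1\avg_{x+s(B-x)}|\nabla\zeta|\diff s .
\end{equation}

\begin{lemma}[Weighted Haj{\l}asz inequality]\label{lem:haj}
Let $\zeta$ be locally Lipschitz with $\|\nabla\zeta\|_P<\infty$. There is $H:\R^d\to[0,\infty]$ with $\|H\|_P\le C\|\nabla\zeta\|_P$ such that
\[
|\zeta(x)-\zeta(x')|\le|x-x'|\bigl(H(x)+H(x')\bigr)\qquad\text{for all }x\neq x'.
\]
\end{lemma}

\begin{proof}
Take $H=|\zeta-\E\zeta(X)|+4^{d+1}e^{6\Lambda}\cM(\nabla\zeta)$. The norm bound follows from \eqref{eq:poincare} and \eqref{eq:max}. The first term of $H$ handles the case $r=|x-x'|\ge1$.

Let $r<1$. Choose a unit vector $\nu$ with $\nabla W(x)=-|\nabla W(x)|\nu$, and put $B=B(x+2r\nu,r)$. For $x_0\in\{x,x'\}$ and $0<s\le1$, the ball $x_0+s(B-x_0)$ has radius $sr$. It lies in $B(x_0,4sr)\cap B(x,3)$ and in the half-space $\{y:\ip{y-x_0}\nu\ge0\}$. On this ball,
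\[
W(y)-W(x_0)\le\ip{\nabla W(x)}{y-x_0}+12\Lambda\le12\Lambda .
\]
So \eqref{eq:avg} gives $|\zeta(x_0)-\avg_B\zeta|\le4^{d+1}e^{6\Lambda}r\,\cM(\nabla\zeta)(x_0)$. Add the two estimates.
\end{proof}

The next lemma says that where a Lipschitz function is comparable to its maximal function, the weight varies by a bounded factor over a distance equal to the size of the function.

\begin{lemma}\label{lem:scale}
Let $K,M\ge1$, let $b:\R^d\to\R^d$ be $K$-Lipschitz, and suppose that $\cM b(x)\le M|b(x)|$.
\begin{enumerate}[label=(\roman*)]
\item We have $\min\{|b(x)|,1\}\,|\nabla W(x)|\le C(P,K,M)$.
\item For $0<\varepsilon\le1$ there is $\varepsilon_1=\varepsilon_1(P,K,M,\varepsilon)>0$ such that $\|b\|_P\le\varepsilon_1$ implies $|b(x)|\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $r=|b(x)|>0$. Put $\rho=\min\{r,1\}/(2K)$, so that $|b|\ge r/2$ on $B(x,\rho)$. With $\nu$ as in the preceding proof, $W(x)-W(y)\ge\rho|\nabla W(x)|/4-\Lambda/2$ on $B(x+\rho\nu/2,\rho/4)$. Therefore
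\[
Mr\ge\cM b(x)\ge4^{-d}\,\frac r2\,\exp\Bigl(\frac{\rho|\nabla W(x)|}8-\frac\Lambda4\Bigr),
\]
which proves (i). If $r>\varepsilon$, then (i) bounds $|\nabla W(x)|$. So $x$ lies in a compact set that depends only on $(P,K,M,\varepsilon)$. It follows that $\|b\|_P^2\ge(\varepsilon/2)^2P(B(x,\varepsilon/(2K)))$ is bounded below by a positive constant. This proves (ii).
\end{proof}

\subsection{Polar Factorization}\label{sec:polar}
Let Assumptions~\ref{ass:lip} and~\ref{ass:convex} hold. Following \cite{Bre91}, put
\[
\sigma=\nabla\varphi_0^*\circ T,\qquad b=\sigma-\id .
\]
The map $\nabla\varphi_0^*$ is $\lambda^{-1}$-Lipschitz, so $b$ is Lipschitz with constant $K=1+L/\lambda$. The pair $(\sigma(X),T(X))$ has law $\pi^*$. In particular $\sigma_\#P=P$, and $T=T^*\circ\sigma$ almost everywhere. Hence
\begin{equation}\label{eq:Tb}
\|T-T^*\|_P=\|T\circ\sigma-T\|_P\le L\|b\|_P .
\end{equation}
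Moreover $T(x)\in\partial\varphi_0(\sigma(x))$ for every $x$, so
\begin{equation}\label{eq:mono}
\ip{T(x)-T(x')}{\sigma(x)-\sigma(x')}\ge0\qquad\text{for all }x,x'.
\end{equation}
Let $D=\varphi_0-\varphi_0\circ\sigma+\ip Tb$. Strong convexity at $\sigma(x)$ and convexity at $x$ give
\begin{equation}\label{eq:D}
\tfrac\lambda2|b|^2\le D\le|T-T^*||b|\qquad\text{almost everywhere}.
\end{equation}
Since $\sigma$ preserves $P$, and $\varphi_0\in L^2(P)$ by \eqref{eq:poincare},
\[
\cE(T)=\E|T(X)-X|^2-\E|T(X)-\sigma(X)|^2=2\E\ip{T(X)}{b(X)}=2\E D(X).
\]
Therefore
\begin{equation}\label{eq:Eb}
\lambda\|b\|_P^2\le\cE(T)\le2L\|b\|_P^2 .
\end{equation}

Now let $w\in L^2(P)$ be a defect of $T$ with primitive $\psi$, and define
\[
G(x)=\psi(\sigma(x))-\psi(x)-\ip{T(x)}{b(x)} .
\]
With $\zeta=\psi-\varphi_0$ we have $G=\zeta\circ\sigma-\zeta-D$ and $\|\nabla\zeta\|_P\le\|w\|_P+L\|b\|_P$. So $\zeta$ is integrable, and
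\begin{equation}\label{eq:EG}
\E G(X)=-\E D(X)\le-\tfrac\lambda2\|b\|_P^2 .
\end{equation}
Let $H$ be given by Lemma~\ref{lem:haj}, and put $H_1=H+H\circ\sigma+|T-T^*|$. Then
\begin{equation}\label{eq:crude}
|G|\le|b|H_1\quad\text{almost everywhere},\qquad\|H_1\|_P\le C_1(\|b\|_P+\|w\|_P).
\end{equation}

\subsection{Convexity at the Scale of the Rearrangement}

\begin{lemma}\label{lem:blow}
For $M\ge1$ and $\eta>0$ there is $\varepsilon\in(0,1]$, depending only on $(P,L,\lambda,M,\eta)$, with the following property. In the setting of Section~\ref{sec:polar}, suppose that $r=|b(x)|$ satisfies
\[
r\le\varepsilon,\qquad\cM b(x)\le Mr,\qquad\cM w(x)+\cM w(\sigma(x))\le\varepsilon r .
\]
Then $G(x)\ge-\eta r^2$.
\end{lemma}

\begin{proof}
If $r=0$, then $G(x)=0$. Suppose the lemma fails. Then there are $\varepsilon_n\to0$, maps $T_n$ with associated objects $\sigma_n,b_n,w_n,\psi_n,G_n$, and points $x_n$ that satisfy the hypotheses with $\varepsilon_n$ but have $G_n(x_n)<-\eta r_n^2$. The targets $(T_n)_\#P$ may vary with $n$.

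\medskip\noindent\textbf{Step 1: magnification.}
Define
\[
\wt T_n(z)=\frac{T_n(x_n+r_nz)-T_n(x_n)}{r_n},\qquad
\wt b_n(z)=\frac{b_n(x_n+r_nz)}{r_n},\qquad
\wt w_n(z)=\frac{w_n(x_n+r_nz)}{r_n},
\]
\[
\wt\psi_n(z)=\frac{\psi_n(x_n+r_nz)-\psi_n(x_n)-r_n\ip{T_n(x_n)}z}{r_n^2},\qquad
q_n(z)=e^{(W(x_n)-W(x_n+r_nz))/2}.
\]
Then $\wt w_n$ is a defect of $\wt T_n$ with primitive $\wt\psi_n$. The field required in \eqref{eq:defect} is
\[
y\mapsto r_n^{-1}\bigl(g_{n,t}(T_{n,t}(x_n)+r_ny)-V_n(x_n)\bigr).
\]
The maps $\wt T_n$ are $L$-Lipschitz and vanish at $0$. The maps $\wt b_n$ are $K$-Lipschitz, and $z_n=\wt b_n(0)$ is a unit vector. By Lemma~\ref{lem:scale}(i), $r_n\nabla W(x_n)$ is bounded. Since $r_n\to0$ and $\nabla^2W$ is bounded, along a subsequence
\[
\wt T_n\to\wt T,\qquad\wt b_n\to\wt b,\qquad q_n\to e^{\ip\xi\cdot}
\]
locally uniformly, for some $\xi\in\R^d$. The hypotheses at $x_n$ say that, for every $R$,
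\[
\avg_{B_R}\wt w_nq_n\le\varepsilon_n,\qquad\avg_{B_R}|\wt b_n|q_n\le M .
\]
Hence $\wt w_n\to0$ in $L^1_{\rm loc}$, and
\begin{equation}\label{eq:growth}
\avg_{z\in B_R}|\wt b(z)|e^{\ip\xi z}\le M\qquad\text{for all }R>0 .
\end{equation}
By Proposition~\ref{prop:rigid}, $\wt T=\nabla\wt\psi$, where either $\wt\psi$ is convex or $\wt T$ satisfies \eqref{eq:half}.

\medskip\noindent\textbf{Step 2: the half-turn is excluded.}
Inequality \eqref{eq:mono} passes to the limit:
\begin{equation}\label{eq:monolim}
\ip{\wt T(z')-\wt T(z)}{z'-z+\wt b(z')-\wt b(z)}\ge0 .
\end{equation}
If \eqref{eq:half} held, the choice $z'=z+se$ with $s>0$ would give $|\wt b(z+se)|+|\wt b(z)|\ge s$. Choose a unit vector $\nu$ with $\xi=|\xi|\nu$, and average this over $z\in B(2s\nu,s)$. That ball and its translate by $se$ both lie in $B_{4s}\cap\{\ip\xi\cdot\ge0\}$. So \eqref{eq:growth} yields $s\le2\cdot4^dM$, which is false for large $s$. Thus $\wt\psi$ is convex. Since $\wt T(0)=0$, it is minimal at $0$.

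\medskip\noindent\textbf{Step 3: values at the two points.}
We have $r_n^{-2}G_n(x_n)=\wt\psi_n(z_n)-\wt\psi_n(0)$ and $z_n\to z_\infty=\wt b(0)$. On $B_2$ the weights $q_n$ are uniformly bounded above and below, and $|\nabla\wt\psi_n|\le2L+\wt w_n$. The hypothesis on $\cM w_n$ holds at $x_n$ and at $\sigma_n(x_n)=x_n+r_nz_n$. It therefore bounds the averages of $|\nabla\wt\psi_n|$ over all balls of radius at most $1$ centered at $0$ or $z_n$, uniformly in $n$. By \eqref{eq:avg}, for $0<\delta\le1$,
\begin{align*}
\wt\psi_n(z_n)-\wt\psi_n(0)&=\avg_{B(z_n,\delta)}\wt\psi_n-\avg_{B_\delta}\wt\psi_n+O(\delta)\\
&=\int_0^1\avg_{B(sz_n,\delta)}\ip{\nabla\wt\psi_n}{z_n}\diff s+O(\delta),
\end{align*}
uniformly in $n$. Now $\nabla\wt\psi_n\to\wt T$ in $L^1_{\rm loc}$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
\[
r_n^{-2}G_n(x_n)\to\wt\psi(z_\infty)-\wt\psi(0)\ge0 .
\]
This contradicts $G_n(x_n)<-\eta r_n^2$.
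\end{proof}

\subsection{Proof of Theorems~\ref{thm:loss} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The last assertion follows from \eqref{eq:Tb} and \eqref{eq:Eb}.

\emph{Part (a).} Set $\eta=\lambda/8$ and $M=\max\{1,16C_0C_1/\lambda\}$. Take $\varepsilon$ from Lemma~\ref{lem:blow}, then $\varepsilon_1$ from Lemma~\ref{lem:scale}(ii), and put $\varepsilon_0=\min\{\frac12,\lambda\varepsilon_1^2\}$. Suppose that $\cE(T)\le\varepsilon_0$. Then $\|b\|_P\le\varepsilon_1$ by \eqref{eq:Eb}.

Let $f$ be a potential with finite loss, and let $w$ be the defect from Lemma~\ref{lem:defect}. We claim that
\begin{equation}\label{eq:bw}
\|b\|_P\le C\|w\|_P .
\end{equation}
We may assume $\|w\|_P<\|b\|_P$. Consider the set
\[
\mathcal B=\{M|b|<\cM b\}\cup\{\varepsilon|b|<\cM w+(\cM w)\circ\sigma\}.
\]
By \eqref{eq:max} and $\sigma_\#P=P$,
\[
\|b\mathbf 1_{\mathcal B}\|_P\le\frac{C_0}M\|b\|_P+\frac{2C_0}\varepsilon\|w\|_P .
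\]
Outside $\mathcal B$, Lemma~\ref{lem:scale}(ii) gives $|b|\le\varepsilon$, and then Lemma~\ref{lem:blow} gives $G\ge-\eta|b|^2$. On $\mathcal B$ we use \eqref{eq:crude} and the Cauchy--Schwarz inequality. Together with \eqref{eq:EG},
\begin{align*}
\frac\lambda2\|b\|_P^2\le-\E G(X)
&\le\eta\|b\|_P^2+2C_1\|b\|_P\,\|b\mathbf 1_{\mathcal B}\|_P\\
&\le\frac\lambda4\|b\|_P^2+\frac{4C_0C_1}\varepsilon\|b\|_P\|w\|_P .
\end{align*}
This proves \eqref{eq:bw}. By \eqref{eq:Eb} and Lemma~\ref{lem:defect}, $\cE(T)\le8L^3C^2\cJ_T(f)$. Take the infimum over $f$.

\emph{Part (b).} For an $L$-Lipschitz map $T$, take $T_\#P$ as the target in the definition of $\cE(T)$. The quantities $\cE$, $\gamma$ and $\cR$ are unchanged when a constant vector $a$ is added to $T$. For $\cR$, replace $f_t(y)$ by $f_t(y-ta)+\ip ay$. So we may assume $T(0)=0$, and then $\cE(T)\le(L+1)^2\E|X|^2$. In view of (a), it suffices to bound $\cR$ below by a positive constant among such maps with $\cE\ge\varepsilon_0$ and $\gamma\ge\gamma_0$.

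If there is no such bound, take maps $T_n$ in this class with $\cR(T_n)\to0$. A subsequence converges locally uniformly to a map $T$, and also in $L^2(P)$ by dominated convergence. Hence $\cE(T)\ge\varepsilon_0$ and $\gamma(T)\ge\gamma_0$. By Lemma~\ref{lem:defect} and Proposition~\ref{prop:rigid}, either $T$ is the gradient of a convex function, so that $\cE(T)=0$, or \eqref{eq:half} holds, so that $\gamma(T)=0$. Both are impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le t\le1$, the function $\frac{1-t}2|\cdot|^2+t\varphi_0$ is strongly convex. The gradient of its conjugate is Lipschitz, and it sends $X_t$ to $X_0$ under $\pi^*$. A Lipschitz image of a hyperplane is null, so $X_t$ does not lie in a hyperplane. Hence $\gamma(\pi^*)>0$, and (i) implies (ii) by continuity of $\gamma$.

Assume (ii). By \eqref{eq:descent} and Theorem~\ref{thm:loss}(b), the nonincreasing sequence $\cE_k$ contracts by a fixed factor at infinitely many steps. So $\cE_k\le\varepsilon_0$ for all large $k$. From then on, Theorem~\ref{thm:loss}(a) gives $\cE_{k+1}\le(1-h_0)\cE_k$. This is (iii), which implies (i) by \eqref{eq:equiv}.

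If $\gamma(\pi_k)\ge\gamma_0$ for all $k\ge1$, then $\cE_{k+1}\le(1-h)\cE_k$ for these $k$. Together with $\cE_1\le\cE_0$ and the last assertion of Theorem~\ref{thm:loss}, this gives \eqref{eq:rate}.

Finally, $\gamma$ attains its minimum on $\Pi(P,Q)$. If the minimum is zero, some coupling has $X_t$ in a hyperplane. Since $\gamma(\pi^*)>0$, the time $t$ is neither $0$ nor $1$, so the coupling is a half-turn. If $P$ is Gaussian, a half-turn makes $\ip{X_1}e$ Gaussian.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vel}]
By Gr\"onwall's inequality the flow maps $\Phi^k_t$ of $\nabla f^k$ are $L$-bi-Lipschitz. We have $T_{k+1}=\Phi^k_1$, and the law of $X_t$ under $\pi_k$ is $(\Phi_t^k)_\#P$. The $L$-bi-Lipschitz maps of $\R^d$ that fix the origin form a compact subset of $L^2(P)$, and none has its range in a hyperplane. Hence $\gamma(\pi_k)\ge\gamma_0(P,L)>0$.

No limit point of $(\pi_k)$ is then a half-turn, so $\pi_k\to\pi^*$ by Theorem~\ref{thm:dich}. The proof of that theorem shows that $T^*$ is a locally uniform limit of maps $T_k$, so it is $L$-bi-Lipschitz. Its Jacobian is almost everywhere symmetric and nonnegative, with singular values at least $1/L$. Thus Assumption~\ref{ass:convex} holds with $\lambda=1/L$, and Theorem~\ref{thm:main} applies.
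\end{proof}

\section{Proof of Section~\ref{sec:cost}}\label{app:cost}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Lemmas~\ref{lem:haj} and~\ref{lem:scale} do not involve the cost. We establish the counterparts of Lemma~\ref{lem:defect}, of \eqref{eq:Eb}--\eqref{eq:crude} and of Lemma~\ref{lem:blow}. Constants now depend on $(P,L,c,L_\chi)$.

\medskip\noindent\textbf{Step 1: the defect.}
For a potential $f$ with finite loss $\cJ$, put $w_t=\nabla c(V)-\nabla f_t\circ T_t$. Since $m_c(v,\xi)\ge|\xi-\nabla c(v)|^2/(2L_c)$, we have $\int_0^1\|w_t\|_P^2\diff t\le2L_c\cJ$. Choose $s$ with $\|w_s\|_P^2\le2L_c\cJ$, and let
\[
u=f_s\circ T_s-s\,c(V),\qquad g_t=\nabla c^*\circ\nabla f_t .
\]
Then $\nabla u=\nabla c(V)-JT_s^\top w_s$ and $|V-g_t\circ T_t|\le|w_t|/\mu_c$. So the function
\[
w=|\nabla c(V)-\nabla u|+\int_0^1|V-g_t\circ T_t|\diff t
\]
satisfies $\|w\|_P^2\le C\cJ$.

\medskip\noindent\textbf{Step 2: the rearrangement.}
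We may take $\varphi(x)=\inf_y\{c(y-x)-\chi(y)\}$. This function is semiconcave and finite on a dense set, hence locally Lipschitz. Let
\[
D(x,y)=c(y-x)-\varphi(x)-\chi(y)\ge0 .
\]
An optimal coupling is carried by $\{D=0\}$. Differentiating $D$ there shows that the coupling is induced by a map $T^*$, with $\nabla c(T^*-\id)=-\nabla\varphi=\nabla\chi\circ T^*$ almost everywhere. Put
\[
\sigma=T-\nabla c^*\circ\nabla\chi\circ T,\qquad b=\sigma-\id .
\]
These maps are Lipschitz, and $(\sigma(X),T(X))$ is the optimal coupling. Hence \eqref{eq:Tb} holds, and $D(\sigma(x),T(x))=0$ for all $x$, by continuity.

The nonnegative function $D(x,\cdot)$ has an $(L_c+L_\chi)$-Lipschitz gradient. At $T(x)$ this gradient equals $\nabla c(T(x)-x)-\nabla c(T(x)-\sigma(x))$, which has norm at least $\mu_c|b(x)|$. This gives the first inequality in
\[
\frac{\mu_c^2|b(x)|^2}{2(L_c+L_\chi)}\le D(x,T(x))\le L_c|b(x)||T(x)-T^*(x)| .
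\]
For the second, which holds almost everywhere, add the nonnegative quantity
\[
D(\sigma(x),T^*(x))-D(\sigma(x),T(x))-D(x,T^*(x))
\]
to $D(x,T(x))$. The potentials cancel and leave a mixed second difference of $c$. Since $\cE_c(T)=\E D(X,T(X))$, the excess cost is comparable to $\|b\|_P^2$.

With $\zeta=u+\varphi$, define
\begin{align*}
G(x)&=u(\sigma(x))-u(x)+c(T(x)-\sigma(x))-c(T(x)-x)\\
&=\zeta(\sigma(x))-\zeta(x)-D(x,T(x)).
\end{align*}
We have $|\nabla\zeta|\le w+L_c|T-T^*|$. So \eqref{eq:EG} and \eqref{eq:crude} hold, with $\lambda=\mu_c^2/(L_c+L_\chi)$.

\medskip\noindent\textbf{Step 3: Lemma~\ref{lem:blow} holds for this $G$.}
Argue by contradiction, and define $\wt T_n,\wt b_n,\wt w_n,q_n,z_n$ and their limits as before. Again $\wt w_n\to0$ in $L^1_{\rm loc}$ and \eqref{eq:growth} holds. Put $v_n=V_n(x_n)$, and pass to a subsequence with $\nabla^2c(v_n)\to S\succ0$. Set
\[
\wt\psi_n(z)=r_n^{-2}\bigl[u_n(x_n+r_nz)-u_n(x_n)+c(v_n-r_nz)-c(v_n)\bigr].
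\]
Then $r_n^{-2}G_n(x_n)=\wt\psi_n(z_n)-\wt\psi_n(0)$, and
\[
\Bigl|\nabla\wt\psi_n(z)-\frac{\nabla c(v_n-r_nz+r_n\wt T_n(z))-\nabla c(v_n-r_nz)}{r_n}\Bigr|\le\wt w_n(z).
\]
Hence $|\nabla\wt\psi_n|\le2LL_c+\wt w_n$ on $B_2$. By uniform continuity of $\nabla^2c$, we also get $\nabla\wt\psi_n\to S\wt T$ in $L^1_{\rm loc}$.

Conjugation by a linear map commutes with interpolation. So the maps $S^{1/2}\wt T_n(S^{-1/2}\,\cdot)$ have defects tending to zero in $L^1_{\rm loc}$, with primitives $\wt\psi_n(S^{-1/2}\,\cdot)$. By Proposition~\ref{prop:rigid}, $S\wt T=\nabla\wt\psi$, where either $\wt\psi$ is convex or $\wt T(z+se)=\wt T(z)-\beta se$ for some unit vector $e$ and some $\beta>0$.

Next consider the inequality
\[
D(\sigma(x),T(x'))+D(\sigma(x'),T(x))-D(\sigma(x),T(x))-D(\sigma(x'),T(x'))\ge0 .
\]
For the $n$th map, at $x=x_n+r_nz$ and $x'=x_n+r_nz'$, the left side is a mixed second difference of $c$ at points within $O(r_n)$ of $v_n$. Dividing by $r_n^2$ and passing to the limit gives \eqref{eq:monolim} with $S\wt T$ in place of $\wt T$. In the second alternative this yields $|\wt b(z+se)|+|\wt b(z)|\ge s\mu_c/L_c$, which contradicts \eqref{eq:growth} by the same averaging as before. So $\wt\psi$ is convex and minimal at $0$. Step~3 of the proof of Lemma~\ref{lem:blow} uses only the bound on $\nabla\wt\psi_n$ and its convergence. It gives $\lim r_n^{-2}G_n(x_n)\ge0$, the desired contradiction.

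\medskip\noindent\textbf{Step 4: conclusion.}
The proof of \eqref{eq:bw} now applies without change when $\cE_c(T)$ is small enough. It gives $\cE_c(T)\le C\|b\|_P^2\le C'\cJ$, and we take the infimum over $f$. The rate follows because each step lowers $\cE_c$ by at least $\cR_c$.
\end{proof}

\end{document}
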